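# Distributed Inference in the Presence of Byzantine Attacks: The Effective Alphabet Size of M-ary Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that sends $M$-ary quantized data to a fusion center (FC) is studied when each compromised sensor independently passes its symbol through a common flipping matrix. Nadendla, Han and Varshney showed that, over a noiseless channel, an attacker who knows nothing about the quantizer needs a fraction $(M-1)/M$ of the sensors to blind the FC. We determine the blinding fraction for every finite channel and every set of sensor models that the attacker considers possible. It equals $(M_{\rm eff}-1)/M_{\rm eff}$, where $M_{\rm eff}$ is the largest trace in an explicit polytope of stochastic matrices. We bound $M_{\rm eff}$ sharply by a dimension and find all cases of equality. In particular, a fraction $(K-1)/K$ blinds any test among $K$ hypotheses with known statistics, however large $M$ is.

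We then consider approximate blinding of $N$ sensors that observe a bounded parameter in Gaussian noise and report over a noiseless channel. If the attacker knows the quantizer and the noise level, the most secure $M$-ary quantizer has effective size $(1+o(1))\min\{M,\ln N/\ln\ln N\}$. Finally, for known statistics and a noiseless channel, we find the optimal resource-constrained attack among all flipping matrices, for binary detection and for local scalar estimation.

## I. Introduction

In distributed inference, sensors observe a common phenomenon, quantize their observations to one of $M$ symbols, and report to a fusion center (FC). A Byzantine attacker controls a fraction $\alpha$ of the sensors and falsifies their reports. A standard measure of security is $\alpha_{blind}$, the least fraction with which the attacker can make the distribution of the reports independent of the phenomenon.

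Marano *et al.*, in [1], studied binary detection with Byzantine nodes that know the true hypothesis, and found their best attack by water-filling. Rawat *et al.*, in [2], and Kailkhura *et al.*, in [3], considered one-bit sensors that only flip their own decisions, for which $\alpha_{blind}=1/2$. Nadendla *et al.*, in [4], treated $M$-ary data and an attacker who knows neither the phenomenon nor the thresholds. Their main theorem gives $\alpha_{blind}=(M-1)/M$, which suggests that security improves rapidly with finer quantization. Below this fraction, they optimized over a one-parameter family of symmetric attacks and left general flipping matrices open.

Chen *et al.*, in [5], and Lin *et al.*, in [6], studied the least blinding fraction in detection when the attacker knows the statistics of the quantizer outputs. We describe these two papers from memory, and claim no novelty for the blinding of a known binary test. In a different field, Matsumoto and Kimura, in [7], proved that the information storability of a convex state space is one plus its Minkowski measure of asymmetry, and hence at most one plus its dimension. When the attacker knows nothing about the sensors, our effective alphabet size reduces to their quantity.

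This paper makes three contributions, all within the independent flipping model of [4]. First, we find $\alpha_{blind}$ for any parameter set, any finite channel and any set of candidate sensor models. The theorem of [4] and the known binary test are two extreme cases. One consequence is that finer quantization can reduce security: for $K\ge3$ known Gaussian hypotheses with equal variances, threshold quantizers and a noiseless channel, $\alpha_{blind}$ is largest exactly at $M=K$. Second, for a bounded Gaussian mean and a known quantizer, we show that the protection against approximate blinding saturates at about $\ln N/\ln\ln N$ levels. For uniform quantizers of fixed range, the attacker reaches this bound without knowing the thresholds. Third, we solve the resource-constrained problem left open in [4], for an attacker who knows the symbol statistics.

Section II sets up the model, and Section III derives the blinding fraction. Finite networks are treated in Section IV and resource-constrained attacks in Section V. Section VI concludes, and the longer proofs are in the appendices.

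## II. System Model

Given $\theta\in\Theta$, the $N$ sensors make independent, identically distributed observations $y_i$. Sensor $i$ forms $u_i=\gamma(y_i)\in\{1,\dots,M\}$, whose probability mass function (pmf) is the row vector $x_\theta$. Each sensor is Byzantine with probability $\alpha$, independently of everything else. An honest sensor transmits $u_i$. A Byzantine sensor replaces $l$ by $m$ with probability $p_{lm}$, where $P=[p_{lm}]$ is row-stochastic and does not depend on $\theta$.

Each transmitted symbol passes independently through a channel $Q$. This is a finite row-stochastic matrix with $M$ rows, possibly rectangular or singular. The received symbols $z_1,\dots,z_N$ are therefore independent with pmf

$$x_\theta WQ,\qquad W=(1-\alpha)I+\alpha P. \tag{1}$$

The attacker knows $Q$, and knows that $(x_\theta)_{\theta\in\Theta}$ belongs to a given set of candidate families. An attack *blinds* the FC if, for every candidate, (1) does not depend on $\theta$. Let $\mathcal D$ be the span of all differences $x_\theta-x_{\theta'}$, each taken within one candidate. Blinding then means

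$$dWQ=0\quad\text{for all } d\in\mathcal D. \tag{2}$$

The space $\mathcal D$ lies in $\mathcal D_0=\{d: d\mathbf 1=0\}$, where $\mathbf 1$ is the all-one column. If there are $K$ hypotheses with known pmfs, then $\dim\mathcal D\le K-1$.

The setting of [4] is $\mathcal D=\mathcal D_0$. To see this, let all choices of thresholds be candidates. Place the $j$th threshold at a point where two of the distribution functions of $y_i$ differ, and send the other thresholds to $\pm\infty$. Since $\mathcal D$ is closed, it contains the difference of the $j$th and $(j+1)$st unit vectors, for each $j$.

## III. Optimal Byzantine Attacks

Let $\mathcal S$ be the polytope of row-stochastic $M\times M$ matrices $S$ such that

- every column of $S$ lies in the column space of $Q$, and
- the difference of any two rows of $S$ lies in $\mathcal D$.

Since $Q\mathbf 1=\mathbf 1$, it contains all stochastic matrices with equal rows. Define the *effective alphabet size* and the dimension seen by the FC as

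$$M_{\rm eff}=\max_{S\in\mathcal S}\operatorname{tr}S,\qquad r=\dim(\mathcal DQ). \tag{3}$$

*A necessary condition.* Let $S\in\mathcal S$ have first row $s$. The matrix $S-\mathbf 1s$ has its rows in $\mathcal D$ and its columns in the column space of $Q$. Setting $R=Q^+(S-\mathbf 1s)$, where $Q^+$ is the pseudoinverse, we obtain

$$S=\mathbf 1s+QR,\qquad\text{with all rows of } R \text{ in }\mathcal D. \tag{4}$$

If (2) holds, then $RWQ=0$, so $\operatorname{tr}(WS)=\operatorname{tr}(\mathbf 1s)+\operatorname{tr}(RWQ)=1$. Hence

$$1=(1-\alpha)\operatorname{tr}S+\alpha\operatorname{tr}(PS)\ge(1-\alpha)\operatorname{tr}S. \tag{5}$$

Blinding therefore requires $(1-\alpha)M_{\rm eff}\le1$.

*Sufficiency.* Fix $\alpha$ and suppose that no $P$ satisfies (2). The matrices $W$ then form a compact convex set disjoint from the subspace $\mathcal L=\{X: dXQ=0\text{ for all }d\in\mathcal D\}$. By separation, there is a matrix $T$ with $\operatorname{tr}(XT)=0$ on $\mathcal L$ and $\operatorname{tr}(WT)>0$ for every $P$.

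For a column vector $g$, we have $\operatorname{tr}(XQgd)=dXQg$. Thus $\mathcal L$ is the annihilator of the matrices $(Qg)d$ with $d\in\mathcal D$, and $T$ lies in their span. In particular, $T$ has its rows in $\mathcal D$ and its columns in the column space of $Q$.

Define a row vector $b$ by $b_l=-\min_mT_{ml}$, and let $\nu=\sum_lb_l$. Then $\min_P\operatorname{tr}(PT)=-\nu$, so $(1-\alpha)\operatorname{tr}T>\alpha\nu$. The matrix $T'=T+\mathbf 1b$ is nonnegative, has all row sums equal to $\nu$, and satisfies $(1-\alpha)\operatorname{tr}T'>\nu$. If $\nu=0$, then $T'=0$, which contradicts this inequality. Hence $\nu>0$, the matrix $T'/\nu$ lies in $\mathcal S$, and $(1-\alpha)M_{\rm eff}>1$.

*A dimension bound.* By (4), the rows of $S\in\mathcal S$ lie in $s+\mathcal D$, and $dS=dQR$ for $d\in\mathcal D$. The rows of $S^2$ therefore lie in $sS+\mathcal DQR$, so $\operatorname{rank}S^2\le r+1$. It follows that $S$ has at most $r+1$ nonzero eigenvalues, counted with multiplicity. Each has modulus at most one, and hence $M_{\rm eff}\le r+1$.

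Suppose that $\operatorname{tr}S=r+1$. Then the eigenvalue $1$ has multiplicity $r+1$, so the Markov chain $S$ has exactly $r+1$ recurrent classes. For $0\le j\le r$, let $\mu_j$ be the stationary pmf of class $j$, and let $h_j$ be the column of probabilities of absorption in that class. Since $h_j=Sh_j$ and $\mu_j-\mu_0=(\mu_j-\mu_0)S$, we have

$$\mu_j-\mu_0\in\mathcal D,\quad h_j\in\operatorname{col}Q,\quad h_j\ge0,\quad\sum_jh_j=\mathbf 1,\quad\mu_ih_j=\delta_{ij}. \tag{6}$$

Conversely, if pmfs $\mu_j$ and columns $h_j$ satisfy (6), then $\sum_jh_j\mu_j$ lies in $\mathcal S$ and has trace $r+1$.

*An attack that meets the bound.* Let $r\ge1$, and give $\mathcal DQ$ the norm $\|v\|=\min\{\|e\|_1:e\in\mathbb R^M,\ eQ=v\}$. By Auerbach's lemma [8], this space has a basis $v_1,\dots,v_r$ of unit vectors whose coordinate functionals $g_j$ have norm one. Choose $e_j$ with $e_jQ=v_j$ and $\|e_j\|_1=1$. Then $e_j\mathbf 1=v_j\mathbf 1=0$. By the Hahn–Banach theorem, there are columns $f_j\in[-1,1]^M$ with $df_j=g_j(dQ)$ for $d\in\mathcal D$. The matrix

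$$p_{lm}=\frac1r\sum_{j=1}^r\big(|e_j(m)|-f_j(l)e_j(m)\big) \tag{7}$$

is row-stochastic and satisfies $dPQ=-dQ/r$ on $\mathcal D$. It therefore satisfies (2) at $\alpha=r/(r+1)$.

We have proved the following.

**Theorem 1.** *Let $\mathcal D$ be any subspace of $\mathcal D_0$, and let $Q$ be any finite channel.*

*(a) A flipping matrix satisfying (2) exists if and only if $\alpha\ge\alpha_{blind}$, where*
$$\alpha_{blind}=\frac{M_{\rm eff}-1}{M_{\rm eff}}.$$

*(b) We have $\alpha_{blind}\le r/(r+1)$. For $r\ge1$, the attack (7) blinds the FC at $\alpha=r/(r+1)$.*

*(c) Equality holds in (b) if and only if there are pmfs $\mu_0,\dots,\mu_r$ and columns $h_0,\dots,h_r$ satisfying (6).*

When $Q=I$, condition (6) says that $\mathcal D$ is spanned by the differences of $r+1$ pmfs with disjoint supports. If also $\mathcal D=\mathcal D_0$, the maximizer in (3) is $S=I$, and we recover the main theorem of [4]. In general, if $\alpha_{blind}>0$, then (5) shows that an optimal attack has $p_{lm}=0$ wherever a maximizer has $S_{ml}>0$. This extends the zero diagonal found in [4].

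**Corollary 1 (unknown thresholds, arbitrary channel).** *Let $\mathcal D=\mathcal D_0$, and let $\mathcal K$ be the convex hull of the rows of $Q$. Let $\rho$ be its Minkowski measure of asymmetry, that is, the least $\rho\ge0$ such that $-\mathcal K$ lies in a translate of $\rho\mathcal K$. Then*
$$\alpha_{blind}=\frac{\rho}{1+\rho}\le1-\frac1{\operatorname{rank}Q}.$$
*If $Q$ has rank $M$, then $\alpha_{blind}=(M-1)/M$.*

*Proof.* Condition (2) says that all rows of $WQ$ equal one vector $q$. The rows of $PQ$ are arbitrary points of $\mathcal K$. Blinding is therefore possible exactly when $q-(1-\alpha)\mathcal K\subseteq\alpha\mathcal K$ for some $q$, which gives the formula. The bound follows from $r=\operatorname{rank}Q-1$. If the rank is $M$, then $I\in\mathcal S$. ∎

Corollary 1 also corrects Theorem 5 in the arXiv version of [4]. For invertible $Q$, that theorem gives $\alpha_{blind}=1-\max_j\pi_j$, where $\pi=M^{-1}\mathbf 1^TQ^{-1}$. Its attack matrix has diagonal entries $(\pi_m-\max_j\pi_j)/\alpha_{blind}$, and one of these is negative unless $Q$ is doubly stochastic.

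**Corollary 2 (classification with known statistics).** *Suppose that there are $K$ hypotheses and that the attacker knows their pmfs.*

*(a) For every quantizer and channel, $\alpha_{blind}\le1-1/\min\{K,M\}$.*

*(b) Let $K\ge3$ and $Q=I$. Let the hypotheses be Gaussian with distinct means and a common variance, and let the quantizer have $M-1$ distinct finite thresholds. Then $\alpha_{blind}=(M-1)/M$ for $M\le K$, and $\alpha_{blind}<(K-1)/K$ for $M>K$.*

*Proof.* Part (a) follows from $r\le\min\{K,M\}-1$. Part (b) is proved in Appendix A. ∎

As an example, consider phase estimation with $Q=I$, $M\ge3$, and the known pmfs
$$x_\theta(m)=\tfrac1M\big[1+\cos(2\pi m/M-\theta)\big],\qquad\theta\in[0,2\pi).$$
Let $\kappa=1$ for even $M$ and $\kappa=\cos(\pi/M)$ for odd $M$. The matrix $S_{lm}=\frac1M[1+\kappa^{-1}\cos(2\pi(l-m)/M)]$ lies in $\mathcal S$ and has trace $1+1/\kappa$. The attack that adds $\pm\lfloor M/2\rfloor$ modulo $M$, with equal probabilities, multiplies $\mathcal D$ by $-\kappa$. Together these give $\alpha_{blind}=1/(1+\kappa)$.

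| $M$ | 3 | 4 | 5 | 7 | 256 |
|---|---|---|---|---|---|
| $(M-1)/M$ | 0.667 | 0.750 | 0.800 | 0.857 | 0.996 |
| $\alpha_{blind}$ | 0.667 | 0.500 | 0.553 | 0.526 | 0.500 |

*Table I: Blinding fraction in the phase estimation example.*

## IV. Byzantine Attacks on a Finite Network

Let $y_i\sim\mathcal N(\theta,\sigma^2)$, with $\theta$ in a bounded interval. For a threshold quantizer and $Q=I$, Corollary 2(b) shows that exact blinding requires $(M-1)/M$, even when the attacker knows the thresholds. A finite network, however, cannot detect very small differences between pmfs. We measure what it can detect by the total variation distance

$$\Delta_N=\sup_{\theta,\theta'}\operatorname{TV}\big((x_\theta WQ)^{\otimes N},(x_{\theta'}WQ)^{\otimes N}\big).$$

If $\Delta_N\le\varepsilon$, every test between two parameter values has error probabilities summing to at least $1-\varepsilon$. This holds even if the FC knows the attack.

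**Problem 1.** *Fix $a>0$ and $\varepsilon\in(0,1)$. Let $\Theta=[-a\sigma,a\sigma]$ and $Q=I$, and let the attacker know $\gamma$ and $\sigma$. Find*
$$\alpha^*(M,N)=\sup_\gamma\,\inf\{\alpha:\ \Delta_N\le\varepsilon\text{ for some }P\},$$
*where $\gamma$ ranges over all measurable maps $\mathbb R\to\{1,\dots,M\}$.*

**Theorem 2.** *In the setting of Problem 1, the following hold.*

*(a) For every $\gamma$ and every integer $k\ge1$, there is an attack with $\alpha=k/(k+1)$ and*
$$\Delta_N^2\le2N\sum_{j>k}\frac{a^{2j}}{j!}.$$

*(b) Let $2\le m\le M$, and let $\gamma$ have the thresholds $j\sigma/\sqrt m$, $0\le j\le m-2$. There is a constant $C=C(a,\varepsilon)\ge1$ such that every attack with $\Delta_N\le\varepsilon$ satisfies*
$$1-\alpha\le\frac1m\Big(1+\frac{C^mm^{m/2}}{\sqrt N}\Big).$$

*(c) As $N\to\infty$, uniformly in $M\ge2$,*
$$\alpha^*(M,N)=1-\frac{1+o(1)}{\min\{M,\ \ln N/\ln\ln N\}}.$$

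*Proof.* Given in Appendix B. ∎

For the uniform quantizer used in the examples of [4], the attacker can dispense with knowledge of the thresholds.

**Theorem 3.** *Let $M\ge3$, and let the thresholds be equally spaced from $\lambda_1=-A$ to $\lambda_{M-1}=A$. There are fractions*
$$\alpha_N=1-(1+o(1))\frac{\ln\ln N}{\ln N}$$
*depending only on $N$, and flipping matrices depending only on $M$ and $N$, with the following property. For Gaussian observations and any fixed bounded $\Theta$, we have $\Delta_N\to0$. The convergence is uniform in $M$, in $Q$, and in $A$ and $\sigma$ over compact subsets of $(0,\infty)$.*

*Proof.* Given in Appendix C. ∎

### Numerical Results

Take $a=1$. Table II lists fractions that give $\Delta_N<0.01$ against every quantizer, by Theorem 2(a). For comparison, exact blinding of an 8-bit threshold quantizer requires $\alpha=0.996$.

| $N$ | $10^2$ | $10^4$ | $10^6$ |
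|---|---|---|---|
| Sufficient $\alpha$ | $9/10$ | $11/12$ | $13/14$ |

*Table II: Sufficient fractions for approximate blinding.*

## V. Distributed Detection and Estimation under Resource-Constrained Byzantine Attacks

Let $Q=I$. For binary detection, let $x$ and $x+d$ be the pmfs under $H_0$ and $H_1$, both strictly positive. For scalar estimation, let $x=x_{\theta_0}$ be strictly positive, and let $d$ be the derivative of $x_\theta$ at a nominal value $\theta_0$. In both cases we assume that $d\ne0$ and that the attacker knows $x$ and $d$.

Call $\ell_m=d_m/x_m$ the *score* of symbol $m$. With $\tilde x=xW$ and $\tilde d=dW$, define

$$\Psi(P)=\sum_m\tilde x_m\,\psi(\tilde d_m/\tilde x_m),$$

where $\psi$ has a continuous positive second derivative on $[\ell_{\min},\ell_{\max}]$. The choice $\psi(t)=-\ln(1+t)$ gives the Kullback–Leibler divergence (KLD) per sensor. The choice $\psi(t)=t^2$ gives the Fisher information (FI) at $\theta_0$. By Theorem 1, both can be made zero if and only if $\alpha\ge1/2$.

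**Problem 2.** *For $0<\alpha<1/2$, minimize $\Psi(P)$ over all row-stochastic matrices $P$.*

We construct one attack $P_w$ for each $w\in[0,1]$. Call $\tau$ a *$w$-quantile* if
$$\sum_{\ell_m<\tau}x_m\le w\le\sum_{\ell_m\le\tau}x_m.$$
For such a $\tau$, choose $\beta\in[0,1]^M$ with $\sum_m\beta_mx_m=w$, with $\beta_m=1$ when $\ell_m<\tau$, and with $\beta_m=0$ when $\ell_m>\tau$. This $\beta$ maximizes $\sum_m\beta_m(\tau x_m-d_m)$ over $[0,1]^M$. It therefore attains

$$\Gamma(w)=\max\Big\{-\sum_m\beta'_md_m:\ \beta'\in[0,1]^M,\ \sum_m\beta'_mx_m=w\Big\},$$

and, for every $w'\in[0,1]$,

$$\Gamma(w')+\tau w'\le\Gamma(w)+\tau w. \tag{8}$$

The function $\Gamma$ is continuous and satisfies $0\le\Gamma\le\sum_md_m^+$. Define $c_+\in(0,\ell_{\max}]$ and $c_-\in[\ell_{\min},0)$ by

$$\begin{aligned}(1-\alpha)\sum_m(d_m-c_+x_m)^+&=\alpha\,[\Gamma(w)+c_+w],\\(1-\alpha)\sum_m(c_-x_m-d_m)^+&=\alpha\,[\Gamma(w)-c_-(1-w)].\end{aligned} \tag{9}$$

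In each equation, the left side minus the right side is positive at $c_\pm=0$, because $\alpha<1/2$. It decreases strictly as $|c_\pm|$ grows and is nonpositive at the other endpoint. The roots are therefore unique and continuous in $w$.

Let $\mu_+$ and $\mu_-$ be the pmfs proportional to $(d_m-c_+x_m)^+$ and $(c_-x_m-d_m)^+$, respectively. The attack $P_w$ is

$$p_{lm}=\beta_l\,\mu_+(m)+(1-\beta_l)\,\mu_-(m). \tag{10}$$

The first term is absent if $w=0$, and the second is absent if $w=1$. In words, a Byzantine node compares its own score with a threshold and sends a symbol from the opposite tail.

**Theorem 4.** *In the setting of Problem 2, the following hold.*

*(a) There is a $w\in[0,1]$ for which*
$$\tau(w)=\frac{\int_{c_-}^{c_+}t\,\psi''(t)\,dt}{\int_{c_-}^{c_+}\psi''(t)\,dt}$$
*is a $w$-quantile. For every such $w$, the attack $P_w$ solves Problem 2.*

*(b) In binary detection, for every $P$ there is a $w$ such that $P_w$ is at least as damaging for all $N$. That is, every pair of error probabilities attainable under $P_w$ is also attainable under $P$.*

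*Proof.* Given in Appendix D. ∎

For the FI, the threshold in (a) is $\tau=(c_-+c_+)/2$. For the KLD, it is given by
$$1+\tau=\frac{(1+c_+)(1+c_-)}{c_+-c_-}\ln\frac{1+c_+}{1+c_-}.$$

The attack clips the scores seen by the FC to $[c_-,c_+]$. Clipping is familiar from Huber's least favorable distributions [9] and from [1], where the contamination may depend on the true hypothesis. Here a node sees only its own symbol, and Theorem 4 shows that one randomized bit about that symbol suffices.

### Numerical Results

Let $M=4$, let $x$ be uniform, and let the scores be $(-3,-1,1,3)$, so that the FI without attack is $5$. At $\alpha=1/4$, the best symmetric attack of [4] leaves an FI of $20/9$. Theorem 4 gives $w=1/2$ and $c_\pm=\pm1$, so the minimum FI is $1$.

## VI. Concluding Remarks

In the independent flipping model, the blinding fraction is governed by the effective alphabet size (3). The value $(M-1)/M$ is the largest possible, and by Theorem 1 it occurs only when $r=M-1$. For a bounded Gaussian mean and a known quantizer, approximate blinding limits the useful alphabet size to about $\ln N/\ln\ln N$. We also found the optimal resource-constrained attack for binary detection and local scalar estimation, with known statistics and a noiseless channel. Colluding nodes are not covered, nor are resource-constrained attacks over noisy channels or with more than two hypotheses.

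## Appendix A: Proof for Corollary 2(b)

We use the variation-diminishing property of the Gaussian kernel [10]. If a step function $f$ is not almost everywhere zero and has at most $k$ sign changes, then $\theta\mapsto\mathbb E_\theta f(y)$ has at most $k$ real zeros. We identify a column $f\in\mathbb R^M$ with the step function $f(\gamma(y))$.

Let $M\le K$, and suppose that $df=0$ for all $d\in\mathcal D$. Then $\mathbb E_\theta f$ takes one value $c$ at all $K$ means. Since $f-c$ has at most $M-1<K$ sign changes, it vanishes. Only constants annihilate $\mathcal D$, so $\mathcal D=\mathcal D_0$ and $M_{\rm eff}=M$.

Let $M>K$, and suppose that $\alpha_{blind}=(K-1)/K$. By Theorem 1, $r=K-1$, and $\mathcal D$ is spanned by the differences of $K$ pmfs with disjoint supports. Either some symbol lies outside all the supports, or two symbols lie in the same support. In both cases, there are $l\ne m$ and $t\ge0$ such that $d_l=t\,d_m$ for all $d\in\mathcal D$.

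Hence, for some constant $c$, the nonconstant function $f=1_{\{\gamma=l\}}-t\,1_{\{\gamma=m\}}-c$ has zero mean under all $K\ge3$ hypotheses. If $c\ge0$, then $f\le0$ outside cell $l$. If $c<0$, then $f>0$ outside cell $m$. In either case $f$ has at most two sign changes, a contradiction. ∎

## Appendix B: Proof for Theorem 2

By scaling, take $\sigma=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Pinsker's inequality and the bound $\mathrm{KLD}\le\chi^2$ give

$$\operatorname{TV}(p^{\otimes N},q^{\otimes N})\le\sqrt{N\chi^2(p\|q)/2}. \tag{11}$$

*Part (a).* We combine Theorem 1 with the Hermite expansion used in moment-matching arguments such as [11]. Let $Y\sim\mathcal N(0,1)$, and let $H_j$ be the Hermite polynomials with $\mathbb E[H_i(Y)H_j(Y)]=j!\,\delta_{ij}$. Then

$$\frac{\phi(y-\theta)}{\phi(y)}=1+\sum_{j=1}^k\frac{\theta^j}{j!}H_j(y)+R_\theta(y),\qquad\mathbb ER_\theta(Y)^2=\sum_{j>k}\frac{\theta^{2j}}{j!}.$$

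For $1\le j\le k$, the vector $d^{(j)}$ with entries $\mathbb E[H_j(Y)1_{\{\gamma(Y)=m\}}]$ lies in $\mathcal D_0$. Apply Theorem 1 to the span of these vectors. It gives an attack with $\alpha=k/(k+1)$ and $d^{(j)}W=0$ for all $j\le k$.

Let $Z$ be the symbol received when the observation is $Y$. Then $(x_\theta W-x_0W)_m=\mathbb E[R_\theta(Y)1_{\{Z=m\}}]$, and so

$$\chi^2(x_\theta W\|x_0W)=\mathbb E\big[\mathbb E[R_\theta(Y)\mid Z]^2\big]\le\sum_{j>k}\frac{a^{2j}}{j!}.$$

The claim follows from (11) and the triangle inequality through $\theta=0$.

*Part (b).* The quantizer uses the symbols $1,\dots,m$, although Byzantine nodes may send any symbol. Put $\eta=m(1-\alpha)-1$. We may assume that $\eta>0$. Since $\sum_{v\le m}(W_{vv}-W_{1v})\ge\eta$, some $v\le m$ has $W_{vv}-W_{1v}\ge\eta/m$.

Set $n=m-2$ and $h=m^{-1/2}$, and let $b_j=W_{j+2,v}-W_{j+1,v}$ for $0\le j\le n$. Then $\sum_j|b_j|\ge\eta/m$. The probability of receiving $v$ is

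$$F(\theta)=W_{1v}+\sum_{j=0}^nb_j\Phi(\theta-jh).$$

Its derivative is $F'(\theta)=\phi(\theta)g(e^{h\theta})$, where $g(\zeta)=\sum_jb_je^{-j^2h^2/2}\zeta^j$. Write $\|g\|$ for the sum of the absolute values of the coefficients of $g$. Since $j^2h^2\le m$,

$$\|g\|\ge e^{-m/2}\eta/m. \tag{12}$$

Let $\omega=\max_{[0,a]}F-\min_{[0,a]}F$ and $\delta=a/(2m)$. For $0\le i\le n$, the mean value theorem gives $\theta_i\in[2i\delta,(2i+1)\delta]$ with $|F'(\theta_i)|\le\omega/\delta$. The nodes $\zeta_i=e^{h\theta_i}$ lie in $[1,e^a]$ and satisfy

$$|\zeta_i-\zeta_j|\ge h\delta|i-j|,\qquad|g(\zeta_i)|\le\frac{\omega}{\delta\phi(a)}.$$

Lagrange interpolation at these nodes yields

$$\|g\|\le\frac{\omega}{\delta\phi(a)}\sum_{i=0}^n\frac{(1+e^a)^n}{(h\delta)^n\,i!\,(n-i)!}=\frac{2m\omega}{a\phi(a)}\Big(\frac{4(1+e^a)}{a}\Big)^nm^{n/2}\,\frac{m^n}{n!}.$$

Using $m^n/n!\le e^m$ and (12), we obtain $\eta\le C_0^mm^{m/2}\omega$, where $C_0$ depends only on $a$.

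Now take two parameter values at which $F$ differs by $\omega$. The FC can compare the observed frequency of $v$ with the midpoint of the two probabilities. By Hoeffding's inequality, $\Delta_N\ge1-2e^{-N\omega^2/2}$. Thus $\Delta_N\le\varepsilon$ forces $\omega^2\le\frac2N\ln\frac2{1-\varepsilon}$, which proves (b).

*Part (c).* Let $L=\ln N/\ln\ln N$, so that $L\ln L=\ln N-L\ln\ln\ln N$. Take $m=\min\{M,\lfloor L\rfloor\}$ in (b). Then

$$\frac{C^{2m}m^m}{N}\le\exp\big(L(2\ln C-\ln\ln\ln N)\big)\to0.$$

Hence $1-\alpha^*\le(1+o(1))/\min\{M,L\}$, uniformly in $M$.

For the reverse inequality, put $\xi=(\ln\ln N)^{-1/2}$ and $k_N=\lceil(1+\xi)L\rceil$. For fixed $B\ge1$ and large $N$,

$$k_N\ln\frac{k_N}{B}\ge(1+\xi)\Big(1-\frac{\ln\ln\ln N+\ln B}{\ln\ln N}\Big)\ln N\ge\Big(1+\frac\xi2\Big)\ln N.$$

Consequently,

$$N(B/k_N)^{k_N}\to0\quad\text{for every fixed }B>0. \tag{13}$$

Since $\sum_{j>k}a^{2j}/j!\le e^{a^2}(ea^2/k)^k$, part (a) gives $1-\alpha^*\ge1/(k_N+1)$ for large $N$. Theorem 1 gives $1-\alpha^*\ge1/M$. As $k_N\sim L$, the proof is complete. ∎

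## Appendix C: Proof for Theorem 3

A channel cannot increase total variation, so take $Q=I$. In the variable $t=y/A$, the inner cells $J_2,\dots,J_{M-1}$ form a partition of $[-1,1]$ that depends only on $M$.

Let $k=k_N$ be as in Appendix B. Let $\mathcal E$ consist of those $d\in\mathcal D_0$ for which some polynomial $g$ of degree at most $k$ satisfies $d_m=\int_{J_m}g$ for all $2\le m\le M-1$. Then $\dim\mathcal E\le k+2$. By Theorem 1, there is an attack with $\alpha_N=(k+2)/(k+3)$ and $\mathcal EW=\{0\}$. It depends only on $M$ and $N$.

In what follows, the constants $C_i$ depend only on the ranges of $\theta$, $A$ and $\sigma$. The density $p_\theta(t)=(A/\sigma)\phi((At-\theta)/\sigma)$ is at least $1/C_1$ on $[-1,1]$. It extends to an entire function bounded by $C_1e^{C_1|t|^2}$. By Cauchy's estimate on $|t|=\sqrt j$, its $j$th Taylor coefficient has modulus at most $C_1e^{C_1j}j^{-j/2}$.

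Therefore, on $[-1,1]$, we can write $p_\theta-p_{\theta'}=g+R$ with $\deg g\le k$ and $|R|\le C_2^kk^{-k/2}$. After moving the average of $R$ into $g$, we have

$$\int_{-1}^1R=0,\qquad|R|\le\delta\,p_{\theta'},\qquad\text{where }\delta=C_3^kk^{-k/2}.$$

Set $e_m=\int_{J_m}R$ for the inner cells, and $e_1=e_M=0$. Then $x_\theta-x_{\theta'}-e\in\mathcal E$, and $|e|\le\delta x_{\theta'}$ entrywise. Hence

$$|x_\theta W-x_{\theta'}W|=|eW|\le\delta\,x_{\theta'}W,$$

so $\chi^2(x_\theta W\|x_{\theta'}W)\le\delta^2$. By (11) and (13), $\Delta_N^2\le N\delta^2/2\to0$. ∎

## Appendix D: Proof for Theorem 4

Define

$$G_P(t)=\sum_m(\tilde d_m-t\tilde x_m)^+,\qquad B_w(t)=(1-\alpha)\sum_m(d_m-tx_m)^+-\alpha[\Gamma(w)+tw].$$

*A bound for an arbitrary attack.* The function $\pi_l(t)=\sum_{m:\ell_m>t}p_{lm}$ is nonincreasing, and $d_l-tx_l$ has the sign of $\ell_l-t$. With $\beta'_l=\pi_l(\ell_l)$, it follows that

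$$(d_l-tx_l)\pi_l(t)\ge(d_l-tx_l)\beta'_l\quad\text{for all }t.$$

Put $w'=\sum_l\beta'_lx_l$, which does not depend on $t$. Then

$$\sum_{m:\ell_m>t}(\tilde d_m-t\tilde x_m)=(1-\alpha)\sum_m(d_m-tx_m)^++\alpha\sum_l(d_l-tx_l)\pi_l(t)\ge B_{w'}(t).$$

Summing instead over no symbols gives $0$, and summing over all symbols gives $-t$. Thus

$$G_P(t)\ge\max\{0,\,-t,\,B_{w'}(t)\}\quad\text{for all }t. \tag{14}$$

*The attack $P_w$.* Under (10),

$$\tilde x=(1-\alpha)x+\alpha[w\mu_++(1-w)\mu_-],\qquad\tilde d=(1-\alpha)d-\alpha\Gamma(w)(\mu_+-\mu_-).$$

By (9), $\tilde d_m=c_+\tilde x_m$ when $\ell_m>c_+$, and $\tilde d_m=c_-\tilde x_m$ when $\ell_m<c_-$. The remaining symbols receive no Byzantine mass and keep their scores.

For $c_-<t<c_+$, the positive terms of $G_{P_w}(t)$ are therefore those with $\ell_m>t$. These symbols carry all of $\mu_+$ and none of $\mu_-$. Hence

$$G_{P_w}(t)=\begin{cases}-t,&t\le c_-,\\B_w(t),&c_-<t<c_+,\\0,&t\ge c_+.\end{cases} \tag{15}$$

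*Part (a).* Consider the pairs $(w,\tau)$ for which $\tau\in[\ell_{\min},\ell_{\max}]$ is a $w$-quantile. They form a connected staircase from $(0,\ell_{\min})$ to $(1,\ell_{\max})$. The function $\tau(w)$ is continuous and takes values in $(\ell_{\min},\ell_{\max})$. So $\tau-\tau(w)$ changes sign along the staircase and vanishes at some point, which proves existence.

Under any attack, the scores $\tilde d_m/\tilde x_m$ are weighted averages of the original scores, and they have mean zero under $\tilde x$. Taylor's formula at $\ell_{\min}$ gives

$$\Psi(P)=\psi(\ell_{\min})-\ell_{\min}\psi'(\ell_{\min})+\int_{\ell_{\min}}^{\ell_{\max}}G_P(t)\psi''(t)\,dt.$$

Let $\tau=\tau(w)$ be a $w$-quantile, and let $P$ be arbitrary. By (14) and (15),

$$\begin{aligned}\Psi(P)-\Psi(P_w)&\ge\int_{c_-}^{c_+}\big(B_{w'}(t)-B_w(t)\big)\psi''(t)\,dt\\&=\alpha\big[\Gamma(w)+\tau w-\Gamma(w')-\tau w'\big]\int_{c_-}^{c_+}\psi''(t)\,dt.\end{aligned}$$

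This is nonnegative by (8).

*Part (b).* By (14) and (15), $G_{P_{w'}}\le G_P$ everywhere. We use Blackwell's theorem for dichotomies [12]. A pair of pmfs $(p,q)$ can be mapped to a pair $(p',q')$ by one stochastic matrix if and only if
$$\sum_m(q'_m-sp'_m)^+\le\sum_m(q_m-sp_m)^+\quad\text{for all }s\ge0.$$
Taking $s=1+t$, we obtain a matrix that turns a report under $P$ into a report under $P_{w'}$, under both hypotheses. An FC facing $P$ can apply this matrix to each report and then run any test designed for $P_{w'}$. ∎
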